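\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Optimal Transport and Weighted Matching\\ in $O(\eps^{-1}\log\log n)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms that approximate optimal transport or maximum matching in near-linear memory fall into two families. Push-relabel and auction methods take $O(\eps^{-2}\log\log n)$ rounds of massively parallel computation (MPC), and multiplicative weights methods take $O(\eps^{-1}\log n)$. We give a randomized algorithm that takes $O(\eps^{-1}\log\log n)$ rounds with $n\cdot\poly(\eps^{-1}\log n)$ memory per machine. It computes a $(1-\eps)$-approximate maximum weight matching in any graph, bipartite or not, and hence an additive $\eps$-approximation of optimal transport.

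The algorithm also runs in $O(\eps^{-1}\log\log n)$ passes over a stream, even one with deletions. For a pass bound linear in $1/\eps$, this is an exponential improvement in the dependence on $n$. With deletions, that dependence is optimal. Given a further factor $n^{1/q}$ of memory, the number of rounds drops to $O(\eps^{-1}\log q)$, compared with the $O(\eps^{-1}q)$ of Ahn and Guha.
\end{abstract}

\section{Introduction}
The optimal transport (OT) problem asks for the cheapest way to move one probability distribution onto another. For distributions on $n$ points, the cost matrix has $n^2$ entries, although an optimal plan needs only $O(n)$ of them. On large inputs, a machine may be able to hold the answer but not the matrix. The matrix is then spread over many machines, as in the massively parallel computation (MPC) model, or read repeatedly, as in the streaming model. The main measure of efficiency becomes the number of rounds or passes.

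Lahn, Raghvendra and Zhang~\cite{lrz22} showed that $O(\eps^{-2})$ push-relabel phases, each dominated by one maximal matching, give an additive $\eps$-approximation of OT. The auction algorithm of Assadi, Liu and Tarjan~\cite{alt} achieves the same count for bipartite matching. With the maximal matching algorithm of~\cite{bhh}, these methods take $O(\eps^{-2}\log\log n)$ MPC rounds~\cite{alt,lrz23}. They take $O(\eps^{-2})$ passes over an insertion-only stream. Terao~\cite{terao} recently reached this number of passes for general graphs, and Chen~\cite{chen} obtained $O(\eps^{-2}\log(1/\eps))$ for general weighted graphs. The quadratic dependence is known to be tight for the auction algorithm~\cite{knww}.

A second family has a linear dependence on $1/\eps$ but pays at least a logarithm in $n$. It includes the parallel OT algorithm of Jambulapati, Sidford and Tian~\cite{jst} and the $O(\eps^{-1}\log n)$-round matching algorithms of Ahn and Guha~\cite{ag} and Assadi~\cite{assadi}. With memory about $n^{1+1/q}$, the bound becomes $O(\eps^{-1}q)$~\cite{ag}, so polylogarithmic extra memory saves only a factor of $\log\log n$. These methods repeatedly multiply the importance of an edge by a small factor. An edge of the optimal matching may have to rise from $1/n$ to $1$ in this way.

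In dynamic streams, where edges can also be deleted, $\Theta(\log\log n)$ passes are necessary and sufficient for a constant-factor approximate matching in $n\cdot\poly(\log n)$ space~\cite{abkns}. Liu, Naidu, Nguyen and Sundaresan~\cite{lnns} list the dependence on $\eps$ in this model as open. For insertion-only streams, they record $O(\eps^{-2})$ and $O(\eps^{-1}\log n)$ as the best upper bounds and prove a lower bound of $\Omega(\log(1/\eps))$.

We show that one algorithm can have the better dependence on both parameters. We first define the problems. An OT instance consists of distributions $\mu$ and $\nu$ on sets $A$ and $B$ of at most $n$ points each, and costs $c(a,b)\in[0,1]$. A transport plan is a non-negative function $\sigma$ on $A\times B$ with marginals $\mu$ and $\nu$. It is \emph{$\eps$-approximate} if its cost $\sum_{a,b}\sigma(a,b)c(a,b)$ exceeds the minimum by at most $\eps$. A matching instance is a simple graph $G(V,E)$ with $n$ vertices and weights $w_e\in[1,W]$, where $W\le\poly(n)$. We write $\opt$ for the maximum weight of a matching, and seek a matching of weight at least $(1-\eps)\opt$.

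\paragraph{Our Results:} The following hold with high probability, both for OT and for weighted matching in general graphs (Theorems~\ref{thm:matching} and~\ref{thm:ot}).
\begin{itemize}
\item $O(\eps^{-1}\log\log n)$ MPC rounds suffice with $n\cdot\poly(\eps^{-1}\log n)$ memory per machine.
\item $O(\eps^{-1}\log\log n)$ passes over an insertion-only or dynamic stream suffice with the same amount of memory.
\item For $2\le q\le\log_2 n$, $O(\eps^{-1}\log q)$ rounds or passes suffice with $n^{1+1/q}\poly(\eps^{-1}\log n)$ memory.
\end{itemize}
To our knowledge, these bounds are new even for unweighted bipartite graphs. In the first two, the memory is $n\cdot\poly(\log n)$ whenever $\eps\ge1/\poly(\log n)$. It is larger than that of the push-relabel algorithm, and we have neither optimized the polynomial nor implemented the method. In insertion-only streams, $O(\eps^{-2})$ remains the smaller bound when $\eps\gg1/\log\log n$.

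\paragraph{Our Approach:} Every edge has a capacity, initially $n^{-1/2}$. When an edge is saturated and still violates its dual constraint, we \emph{promote} it by replacing its capacity with the square root. Thus, each edge is promoted $O(\log\log n)$ times. Few edges at a vertex can be saturated at once, so the edges of capacity $c$ form a graph of degree roughly $1/c^2$. A sample of the vertices at rate roughly $c$ then induces only about $n$ edges, and it still estimates the flow at every vertex. This lets us simulate a long sequence of relabel steps for each capacity in three rounds.

Edges of different capacities compete for the same vertices. We coordinate them with prices, using a primal-dual method whose error after $T$ phases decays like $1/T$. Promotions change the subproblems in every phase, and restarting the method each time would cost a second factor of $1/\eps$. We show that no restart is needed. Only promotions of edges in a fixed optimal matching affect the analysis, and each costs a constant times the weight of that edge.

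Several ingredients come from earlier work. Simulating many steps on a random induced subgraph is the round compression technique of~\cite{czumaj,ghaffari}; see~\cite{abkns} for vertex sampling in dynamic streams. Letting a fresh sample drive each step goes back to~\cite{ggr}. Raising the importance of violated edges, and storing it implicitly, follows~\cite{ag,assadi}. Our relabel step resembles Sinkhorn scaling~\cite{cuturi} and proportional allocation~\cite{azm}. The price update and the proximal subproblems follow~\cite{cp,rs}. Nested weight classes appear in~\cite{cs}, and rounding by sampling edges of small fractional value is standard; see, for instance,~\cite{wajc}.

\paragraph{Organization:} Section~\ref{sec:algo} describes the matching algorithm and its invariants. Section~\ref{sec:analysis} bounds its error, rounds and memory. Section~\ref{sec:ot} derives the result for OT.

\section{Algorithm}\label{sec:algo}
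We describe an algorithm that returns a matching of weight at least $(1-150\eps)\opt$. Rescaling $\eps$ gives the stated results. We assume that $G$ has an edge and that $1/n\le\eps\le1/150$. For smaller $\eps$, the whole graph fits in memory.

\subsection{Preliminaries}
The algorithm keeps a state of $S$ words and accesses $G$ in \emph{rounds}. In a round, it asks a batch of queries of two kinds, whose answers must fit in $O(S)$ words.
\begin{itemize}
\item A \emph{collect query} returns all edges that satisfy a predicate, with their weights.
\item A \emph{sum query} returns the sum of a function over the edges at a given vertex.
\end{itemize}
Predicates and functions are evaluated from the edge, its weight and the state. Section~\ref{sec:efficiency} implements a round in the MPC and streaming models. We use exact arithmetic for readability. All of our estimates tolerate inverse polynomial errors, so $O(\log n)$ bits per number suffice.

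The \emph{class} of an edge is the integer $i(e)$ with $2^{i(e)-1}<w_e\le2^{i(e)}$. Classes range from $0$ to $L=\lceil\log_2W\rceil$. The \emph{normalized weight} is $\omega_e=w_e/2^{i(e)}\le1$. Let $m_i$ be the largest cardinality of a matching among the edges of class at least $i$. These edges have a vertex cover of size at most $2m_i$. The greedy matching that scans edges by decreasing weight contains at least $m_i/2$ of them. Since $\sum_{i\le i(e)}2^i\le4w_e$, it follows that
\begin{equation}\label{eq:classes}
\sum_i2^im_i\le8\,\opt.
\end{equation}

An \emph{array} is a list $a=(a_0,\dots,a_L)$ of vectors in $\mathbb R^V$. For arrays we use the inner product $\ip{a}{a'}_*=\sum_i2^i\ip{a_i}{a'_i}$ and its norm $\|\cdot\|_*$. The all-ones array is $\one$. A \emph{flow} is a non-negative vector $x$ on the edges, and $w(x)=\sum_ew_ex_e$. We identify a matching with its indicator flow. The \emph{degree array} $d(x)$ and the \emph{load array} $P(x)$ are
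\[
d_i(x)(v)=\sum_{e\ni v,\ i(e)=i}x_e,\qquad P_i(x)=\sum_{i'\ge i}d_{i'}(x).
\]
For a vector $u$ on the vertices and an edge $e=vv'$, we write $u(e)=u(v)+u(v')$. We also write $s_+=\max\{s,0\}$.

We use two known facts. First, by Edmonds' theorem~\cite{edmonds}, a flow is a convex combination of matchings if and only if it has total value at most $1$ at each vertex and at most $\lfloor|X|/2\rfloor$ inside each odd set $X$ of vertices. These flows form the \emph{matching polytope}. Second, let $\tau\ge4$ be even, and let $Z$ be a sum of $\tau$-wise independent variables in $[0,1]$. Then $\Pr[|Z-\mathbb EZ|\ge s]\le8((\tau\mathbb EZ+\tau^2)/s^2)^{\tau/2}$~\cite{br}. Rescaling gives the following form.

\begin{lemma}\label{lem:tail}
Let $Z$ be a sum of $\tau$-wise independent variables in $[0,a]$. If $0<\theta\le1$ and $K\ge4\tau a/\theta^2$, then $|Z-\mathbb EZ|\le\theta(\mathbb EZ+K)$, except with probability at most $8\cdot2^{-\tau}$.
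\end{lemma}

We apply this lemma polynomially many times. We fix an even $\tau=\Theta(\log n)$ large enough that all applications succeed with high probability.

Given $2\le q\le\log_2n$, define
\[
\kappa=\min\{n^{-1/(2q)},\ \eps^3/(4\tau)\},\qquad c_j=n^{-1/2^j}\quad(j\ge1).
\]
Let $k$ be the least $j\ge1$ with $c_j>\kappa$, so that $k\le\log_2q+2$. Set
\[
T=\lceil24k/\eps\rceil,\qquad\delta=\eps/k,\qquad\alpha=1/(12k).
\]
Every edge has a \emph{level} in $\{1,\dots,k\}$, which may increase over time. The edges of level $j$ and class $i$ form the \emph{group} $(j,i)$. Edges of level $j<k$ have capacity $c_j$. Edges of level $k$ are stored explicitly.

On a group of level $j<k$, the flow is described by dual weights $u\in\mathbb R^V$. Let
\[
\phi(s)=\begin{cases}0&s\le-\delta,\\ \big((n+1)^{1+s/\delta}-1\big)/n&-\delta\le s\le0,\\ 1&s\ge0.\end{cases}
\]
The flow \emph{induced} by $u$ puts $c_j\phi(\omega_e-u(e))$ on each edge $e$ of the group. Let $f_u(v)$ be its total at $v$. Thus, an edge with $\omega_e>u(e)$ is saturated, and an edge with positive flow has $\omega_e>u(e)-\delta$.

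Finally, let $h(s)=s+4(s-1)_+$. This function is increasing and $5$-Lipschitz. Given an \emph{offset} $b\in\mathbb R^V$, we call $u$ \emph{balanced} for $b$ if
\begin{equation}\label{eq:balanced}
|u(v)-b(v)-h(f_u(v))|\le\delta\qquad\text{for every }v\in V.
\end{equation}
Lemma~\ref{lem:simulate} shows how to find balanced dual weights in three rounds for any $b\in[-2,4]^V$.

\subsection{Algorithm}
The algorithm maintains price arrays $y^t$ and $z^t$ with entries in $[0,2]$, and a degree array $p^t_j$ for each level $j$. We write $p^t_{j,i}$ for its class $i$ vector. Initially, all edges have level $1$, and $y^1$, $z^0$ and all $p_j^0$ are zero. In phase $t$, the price seen by class $i$ is
\[
\pi_i^t=\sum_{i'\le i}2^{i'-i}y^t_{i'}\in[0,4]^V,
\]
and the \emph{gain} of a flow $x$ is
\begin{equation}\label{eq:gain}
g^t(x)=w(x)-\ip{\pi^t}{d(x)}_*=w(x)-\ip{y^t}{P(x)}_*.
\end{equation}
Each phase $t=1,\dots,T$ has three steps.
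\begin{itemize}
\item[(I)] {\it Flow step:}
\begin{itemize}
\item[a.] For every group $(j,i)$ with $j<k$, find dual weights $u^t_{j,i}$ that are balanced for the offset $\pi_i^t-p^{t-1}_{j,i}$. Let $x_j^t$ be the sum of the induced flows over the groups of level $j$.
\item[b.] Find a flow $x_k^t$ in the matching polytope of the level $k$ edges such that every $x$ in that polytope satisfies
\begin{equation}\label{eq:stored}
g^t(x)-g^t(x_k^t)\le\ip{d(x_k^t)-p_k^{t-1}}{d(x)-d(x_k^t)}_*+\delta.
\end{equation}
\end{itemize}
Set $p_j^t=d(x_j^t)$ for all $j$. Also set $x^t=\sum_jx_j^t$ and $P^t=P(x^t)$.
\item[(II)] {\it Promotion:} Simultaneously for all groups $(j,i)$ with $j<k$, move every edge with $\omega_e>u^t_{j,i}(e)$ to level $j+1$.
\item[(III)] {\it Price update:} With $\Pi$ denoting truncation of every entry to $[0,2]$, set
\[
z^t=\Pi\big(z^{t-1}+\alpha(P^t-\one)\big),\qquad y^{t+1}=\Pi\big(z^t+\alpha(P^t-\one)\big).
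\]
\end{itemize}
Condition~\eqref{eq:stored} is the first-order optimality condition, with error $\delta$, for maximizing the concave function $g^t(x)-\frac12\|d(x)-p_k^{t-1}\|_*^2$.

After the last phase, write the average flow as $\bar x=\frac1T\sum_tx^t=x'+x''$, where $x'=\frac1T\sum_tx_k^t$. An edge has one level in each phase, so $x''_e\le\kappa$. Sample each edge with probability $x''_e/\kappa$, using a $\tau$-wise independent hash function. Let $H$ consist of the sampled edges and the level $k$ edges. The output is a maximum weight matching of $H$.

Two invariants hold throughout.
\begin{itemize}
\item[(I1)] Every entry of every $p_j^t$ lies in $[0,2]$. Consequently, all offsets lie in $[-2,4]^V$, and all balanced dual weights are at least $-2-\delta$.
\item[(I2)] Every group of level $j$ has maximum degree at most $2T/c_j^2$.
\end{itemize}

\paragraph{Proof of (I1):} At level $k$, the degrees are at most $1$. At a lower level, assume inductively that the offset $b$ lies in $[-2,4]^V$, and let $u$ be balanced for it. Since $h(f_u(v))\ge0$, we have $u(v)\ge-2-\delta$ for every $v$. If $f_u(v)>0$, then some edge $e$ at $v$ has $u(e)<1+\delta$, and so $u(v)\le3+2\delta$. By~\eqref{eq:balanced}, $h(f_u(v))\le5+3\delta\le6=h(2)$. Hence $f_u(v)\le2$.

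\paragraph{Proof of (I2):} For $j=1$, the bound exceeds $n$. An edge that enters level $j>1$ carries flow $c_{j-1}=c_j^2$ in the phase of its promotion. By (I1), at most $2/c_j^2$ edges of one class enter level $j$ at any vertex in one phase. There are $T$ phases.

\section{Analysis}\label{sec:analysis}
Section~\ref{sec:accuracy} bounds the error, assuming that step (I) always succeeds. Section~\ref{sec:efficiency} implements this step and counts the rounds and the memory.

\subsection{Accuracy}\label{sec:accuracy}
Fix a maximum weight matching $M^*$, and let
\[
D=\sum_{t=1}^T\sum_{j=1}^k\|p_j^t-p_j^{t-1}\|_*^2.
\]
Lemma~\ref{lem:primal} compares the gain of our flows with that of $M^*$, and has a term $-D/2$ to spare. Lemma~\ref{lem:dual} compares our prices with any fixed prices, and loses $D/2$. Adding them shows that $\bar x$ is nearly optimal and nearly feasible.

\begin{lemma}\label{lem:primal}
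$\displaystyle\sum_{t=1}^T\big(g^t(M^*)-g^t(x^t)\big)\le(20k+112\eps T)\,\opt-D/2.$
\end{lemma}
\begin{proof}
Let $M_j^t$ be the set of edges of $M^*$ that have level $j$ at the start of phase $t$, and let $\chi_j^t=d(M_j^t)$.

Fix a phase $t$ and a group $(j,i)$ with $j<k$. Let $M$ be the part of $M^*$ in this group, and let $x$ be the flow on the group. Abbreviate $u=u^t_{j,i}$, $\pi=\pi_i^t$, $\chi=\chi^t_{j,i}$, $p=p^t_{j,i}$ and $p^-=p^{t-1}_{j,i}$. Suppose that $r$ edges of $M$ are promoted in this phase. An edge that is not promoted has $\omega_e\le u(e)$. A promoted edge has $\omega_e-u(e)\le1+2(2+\delta)\le6$ by (I1). An edge with positive flow has $\omega_e\ge u(e)-\delta$. Therefore,
\[
2^{-i}\big(g^t(M)-g^t(x)\big)\le\ip{u-\pi}{\chi-p}+6r+\delta\|x\|_1.
\]
By~\eqref{eq:balanced}, $u-\pi=p-p^-+4(p-1)_++\xi$, where $\|\xi\|_\infty\le\delta$. The entries of $\chi$ are at most $1$, so $\ip{(p-1)_+}{\chi-p}\le0$. The group has a vertex cover of size at most $2m_i$, so (I1) gives $\|x\|_1\le4m_i$ and $\|p\|_1\le8m_i$. Also, $\|\chi\|_1\le2m_i$. Hence
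\[
2^{-i}\big(g^t(M)-g^t(x)\big)\le\ip{p-p^-}{\chi-p}+6r+14\delta m_i.
\]

Multiply by $2^i$ and sum over these groups and all phases. For level $k$, add~\eqref{eq:stored} with $x=M_k^t$. By~\eqref{eq:classes}, and since $\opt\ge1$, the terms containing $\delta$ total at most $112k\delta\,\opt=112\eps\,\opt$ per phase. Every edge is promoted fewer than $k$ times, and $\sum_{e\in M^*}2^{i(e)}\le2\,\opt$. So the promotions contribute at most $12k\,\opt$ in all. The sum in the lemma is thus at most
\[
\sum_{t,j}\ip{p_j^t-p_j^{t-1}}{\chi_j^t}_*-\sum_{t,j}\ip{p_j^t-p_j^{t-1}}{p_j^t}_*+(12k+112\eps T)\,\opt.
\]

To bound the first sum, fix an edge $e\in M^*$, an endpoint $v$ of $e$, and a level $j$. Levels never decrease, so the phases in which $e$ has level $j$ form an interval. Over this interval, the changes in $p^t_{j,i(e)}(v)$ telescope to at most $2$ by (I1). The first sum is therefore at most $4k\sum_{e\in M^*}2^{i(e)}\le8k\,\opt$.

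For the second sum, use
\[
2\ip{p_j^t-p_j^{t-1}}{p_j^t}_*=\|p_j^t\|_*^2-\|p_j^{t-1}\|_*^2+\|p_j^t-p_j^{t-1}\|_*^2.
\]
Since $p_j^0=0$, that sum is at least $D/2$.
\end{proof}

The next lemma is the usual bound for optimistic gradient ascent~\cite{rs}, adapted to our norm.

\begin{lemma}\label{lem:dual}
For every array $y$ with entries in $[0,2]$,
\[
\sum_{t=1}^T\ip{P^t-\one}{y-y^t}_*\le6k\|y\|_*^2+D/2.
\]
\end{lemma}
\begin{proof}
Put $P^0=0$ and $a^t=P^t-\one$. Then $y^t=\Pi(z^{t-1}+\alpha a^{t-1})$ for all $t\ge1$. The map $\Pi$ is the projection onto a box in the norm $\|\cdot\|_*$. The optimality conditions for the projections defining $z^t$ and $y^t$ give the first two inequalities below. The third follows by expanding a square.
\begin{align*}
2\alpha\ip{a^t}{y-z^t}_*&\le\|y-z^{t-1}\|_*^2-\|y-z^t\|_*^2-\|z^t-z^{t-1}\|_*^2,\\
2\alpha\ip{a^{t-1}}{z^t-y^t}_*&\le\|z^t-z^{t-1}\|_*^2-\|z^t-y^t\|_*^2,\\
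2\alpha\ip{a^t-a^{t-1}}{z^t-y^t}_*&\le\alpha^2\|a^t-a^{t-1}\|_*^2+\|z^t-y^t\|_*^2.
\end{align*}
Adding them and summing over $t$, we obtain
\[
\sum_t\ip{a^t}{y-y^t}_*\le\frac{\|y\|_*^2}{2\alpha}+\frac\alpha2\sum_t\|P^t-P^{t-1}\|_*^2.
\]
Shifting an array down by $s$ classes multiplies its norm by at most $2^{-s/2}$. A load array is the sum of all such shifts of a degree array. Since $(\sum_{s\ge0}2^{-s/2})^2\le12$,
\[
\|P^t-P^{t-1}\|_*^2\le12\Big\|\sum_j(p_j^t-p_j^{t-1})\Big\|_*^2\le12k\sum_j\|p_j^t-p_j^{t-1}\|_*^2.
\]
Substituting $\alpha=1/(12k)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:fractional}
There are factors $\beta_e\in[0,1]$ such that the flow $(\beta_e\bar x_e)_e$ has total value at most $1$ at every vertex and weight at least $(1-145\eps)\opt$.
\end{lemma}
\begin{proof}
Let $\bar P=P(\bar x)$. Define the excesses $o_i=\sum_v(\bar P_i(v)-1)_+$ and $o=\sum_i2^io_i$. Let $y_i(v)=2$ if $\bar P_i(v)>1$, and $y_i(v)=0$ otherwise. Then $\ip{y}{\bar P-\one}_*=2o$.

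Let $C$ be a vertex cover of size at most $2m_i$ for the edges of class at least $i$. The total of $\bar P_i$ outside $C$ is at most its total on $C$, which is at most $|C|+o_i$. So at most $4m_i+o_i$ vertices have $\bar P_i(v)>1$. By~\eqref{eq:classes}, $\|y\|_*^2\le128\,\opt+4o$.

Since $P(M^*)\le\one$ and $y^t\ge0$, equation~\eqref{eq:gain} gives
\[
g^t(M^*)-g^t(x^t)\ge\opt-w(x^t)+\ip{y^t}{P^t-\one}_*.
\]
Add Lemmas~\ref{lem:primal} and~\ref{lem:dual} and divide by $T\ge24k/\eps$. The result is
\[
\opt-w(\bar x)+2o\le112\eps\,\opt+\frac{788k\,\opt+24ko}{T}\le145\eps\,\opt+o.
\]
Thus $w(\bar x)-o\ge(1-145\eps)\opt$.

Now process the classes in the order $i=L,\dots,0$. At each vertex $v$ whose load from classes at least $i$ exceeds $1$, reduce the flow on class $i$ edges until this load is $1$. This is possible because the higher classes already contribute at most $1$. The reduction at $v$ is at most $(\bar P_i(v)-1)_+$, and each unit has weight at most $2^i$. The total weight lost is at most $o$.
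\end{proof}

It remains to handle odd sets. The stored edges satisfy the odd set constraints by construction, and the other edges carry too little flow to violate them by much.

\begin{lemma}\label{lem:round}
With high probability, $H$ has a matching of weight at least $(1-150\eps)\opt$.
\end{lemma}
\begin{proof}
Fix the factors of Lemma~\ref{lem:fractional} before the final sampling. Let $Z_e$ indicate that $e$ is sampled, and put $\tilde x_e=\beta_e(x'_e+\kappa Z_e)$. This flow is supported on $H$, and $\mathbb E\tilde x_e=\beta_e\bar x_e$.

Apply Lemma~\ref{lem:tail} to the random part with $\theta=\eps$. With $a=\kappa$ and $K=1$, it shows that the total at each vertex is at most $1+2\eps$. Every edge has weight at most $\opt$, so with $a=\kappa\,\opt$ and $K=\opt$, it shows that $w(\tilde x)\ge(1-147\eps)\opt$.

Let $X$ be an odd set with at least three vertices. The flow $x'$ lies in the matching polytope. If $|X|\le1/\eps$, the total of $\tilde x$ inside $X$ is therefore at most
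\[
\lfloor|X|/2\rfloor+\kappa/\eps^2\le(1+\eps)\lfloor|X|/2\rfloor.
\]
If $|X|>1/\eps$, it is at most $(1+2\eps)|X|/2\le\frac{1+2\eps}{1-\eps}\lfloor|X|/2\rfloor$. By Edmonds' theorem, $(1-3\eps)\tilde x$ is a convex combination of matchings of $H$. One of them has weight at least $(1-150\eps)\opt$.
\end{proof}

\subsection{Efficiency}\label{sec:efficiency}
We first give a relabel procedure that finds balanced dual weights in $\poly(\eps^{-1}\log n)$ steps. We then show that three rounds suffice to simulate all of its steps.

Fix a group of level $j<k$ and an offset $b\in[-2,4]^V$, and write $c=c_j$. Let
\[
\lambda=\frac{\ln(n+1)}{\delta},\qquad\theta=\frac{\delta}{2100\lambda},\qquad\gamma=\frac\theta\lambda,\qquad I=\Big\lceil\frac4\gamma\Big\rceil,\qquad\rho=\min\Big\{1,\frac{4\tau c}{\theta^2}\Big\}.
\]
Draw independent sets $U_1,\dots,U_I$, each containing every vertex independently with probability $\rho$. Start from $u_0=0$. In step $r$, every vertex $v$ estimates its flow by
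\begin{equation}\label{eq:estimate}
\hat f_r(v)=\frac c\rho\sum_{e=vv',\ v'\in U_r}\phi\big(\omega_e-u_{r-1}(v)-u_{r-1}(v')\big),
\end{equation}
where $e$ ranges over the edges of the group. It then relabels itself:
\[
u_r(v)=\begin{cases}u_{r-1}(v)+\gamma&\text{if }b(v)+h(\hat f_r(v))>u_{r-1}(v),\\ u_{r-1}(v)-\gamma&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:relabel}
With high probability, $u_I$ is balanced for $b$.
\end{lemma}
\begin{proof}
The function $\ln(\phi+1/n)$ is non-decreasing and $\lambda$-Lipschitz. Each vertex has at most $n$ edges, and $c\le1$. Hence, for $s\ge0$ and any $u,u'$ with $u(e)\ge u'(e)-s$ on all edges at $v$,
\begin{equation}\label{eq:smooth}
f_u(v)+1\le e^{\lambda s}\big(f_{u'}(v)+1\big).
\end{equation}

The continuous map $u\mapsto b+h(f_u)$ sends the box $\prod_v[b(v),b(v)+h(n)]$ into itself. By Brouwer's theorem, it has a fixed point $u^*$. Write $f^*=f_{u^*}$. The proof of (I1) shows that $f^*\le2$, and that $-2\le u^*(v)\le4$ whenever $f^*(v)>0$. At the other vertices, $u^*(v)=b(v)$. So $\|u^*\|_\infty\le4$.

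The vector $u_{r-1}$ is independent of $U_r$. By Lemma~\ref{lem:tail} with $K=1$, or trivially if $\rho=1$, we may assume that
\begin{equation}\label{eq:accurate}
|\hat f_r(v)-f_{u_{r-1}}(v)|\le\theta\big(f_{u_{r-1}}(v)+1\big)\qquad\text{for all $r$ and $v$.}
\end{equation}

Suppose that $\|u_{r-1}-u^*\|_\infty\le R$, where $R\ge53\theta$. We claim that $\|u_r-u^*\|_\infty\le R-\gamma$. Note that $\gamma\le\theta$. There are three cases for a vertex $v$.

If $u_{r-1}(v)-u^*(v)\ge R-2\gamma$, then $u_{r-1}(e)\ge u^*(e)-2\gamma$ on every edge at $v$. By~\eqref{eq:smooth} and~\eqref{eq:accurate}, $\hat f_r(v)+1\le e^{3\theta}(f^*(v)+1)$. Since $f^*(v)\le2$, this gives $\hat f_r(v)\le f^*(v)+10\theta$. Therefore,
\[
b(v)+h(\hat f_r(v))\le u^*(v)+50\theta<u_{r-1}(v),
\]
and the dual weight of $v$ moves down by $\gamma$, without passing $u^*(v)$.

If $u^*(v)-u_{r-1}(v)\ge R-2\gamma$, the same inequalities give $\hat f_r(v)+1\ge(1-3\theta)(f^*(v)+1)$. Then $b(v)+h(\hat f_r(v))\ge u^*(v)-45\theta>u_{r-1}(v)$, and the dual weight moves up by $\gamma$, again without passing $u^*(v)$.

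Otherwise, the error at $v$ is below $R-2\gamma$ and grows by at most $\gamma$. This proves the claim.

By induction, $\|u_r-u^*\|_\infty\le\max\{4-r\gamma,53\theta\}$. In particular, $\|u_I-u^*\|_\infty\le53\theta$. Applying~\eqref{eq:smooth} in both directions gives
\[
|f_{u_I}(v)-f^*(v)|\le3(e^{106\lambda\theta}-1)\le400\lambda\theta.
\]
So the left side of~\eqref{eq:balanced} is at most $53\theta+2000\lambda\theta\le\delta$.
\end{proof}

\begin{lemma}\label{lem:simulate}
Suppose that membership in the group can be tested from the state. With high probability, the balanced dual weights $u_I$ and their degrees $f_{u_I}$ can be computed in three rounds with $n\cdot\poly(\eps^{-1}\log n)$ words.
\end{lemma}
\begin{proof}
Draw all the sets in advance, and let $U=\bigcup_rU_r$. In the first round, collect the edges of the group with both endpoints in $U$. For $v\in U$, the sum~\eqref{eq:estimate} involves only these edges and the dual weights of vertices of $U$. So we can compute $u_r(v)$ for all $v\in U$ and all $r$ without further access to $G$.

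Now consider an arbitrary vertex $v$. The only dual weight in~\eqref{eq:estimate} that we do not yet know is $u_{r-1}(v)$. It is one of the $2I+1$ values $-I\gamma,\dots,I\gamma$. In the second round, ask one sum query for each vertex, each step and each of these values. The $O(nI^2)$ answers determine $u_1(v),\dots,u_I(v)$ in turn, for every $v$. In the third round, $n$ sum queries give $f_{u_I}$.

It remains to count the collected edges. Let $Q=4\tau I/\theta^2$. Vertices lie in $U$ independently, each with probability at most $Qc$. Apply Lemma~\ref{lem:tail} with relative error $1$. It gives $|U|\le3nQc$. Together with (I2), it also shows that every vertex has at most $6TQ/c$ neighbors in $U$ along edges of the group. So at most $18nTQ^2$ edges are collected. The quantities $T$, $I$ and $Q$ are all polynomial in $\eps^{-1}\log n$.
\end{proof}

\begin{lemma}\label{lem:rounds}
With high probability, the algorithm runs in $3T+1$ rounds with $S=n^{1+1/q}\poly(\eps^{-1}\log n)$ words and polynomial computation.
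\end{lemma}
\begin{proof}
We keep all the vectors $u^t_{j,i}$, which take $O(nTk(L+1))$ words. Given an edge and its weight, we replay step (II) to find its level in each phase. This also gives its flow in each phase in which its level was below $k$. So the levels need not be stored, and both group membership and $x''_e$ can be evaluated from the state.

Step (I)a runs Lemma~\ref{lem:simulate} on all groups in the same three rounds, with fresh samples in each phase. We also collect the level $k$ edges in the first of these rounds. Since $c_k>\kappa$, invariant (I2) bounds their number by $nT(L+1)/\kappa^2$, which is within the stated memory.

Step (I)b maximizes a concave quadratic over the matching polytope of a stored graph. The Frank--Wolfe method reaches first-order error $\delta$ in a number of iterations polynomial in $1/\delta$, the smoothness and the diameter~\cite{jaggi}. All three are polynomial in $n$. Each iteration is a maximum weight matching computation on the stored edges, and only the current flow is kept. Steps (II) and (III) need no access to $G$.

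One last round collects $H$. By (I1), the expected number of sampled edges is at most $nk(L+1)/\kappa$. By Lemma~\ref{lem:tail}, the actual number is at most three times this bound.
\end{proof}

\paragraph{Parallel Efficiency}
In the MPC model, each machine has $O(S)$ words of memory and may send and receive $O(S)$ words per round. We use $O(1+|E|/S)$ machines. Sorting takes $O(1)$ rounds~\cite{gsz} and places the adjacency list of each vertex on a single machine. One machine holds the state. To broadcast it, this machine sends a different piece to each machine, and each machine forwards its piece to all the others. There are $O(n)$ machines and $S\ge n$, so these two rounds respect the communication limit. The machines then answer the queries for their own vertices. Thus, one of our rounds costs $O(1)$ MPC rounds.

\paragraph{Streaming Efficiency}
In an insertion-only stream, a round is one pass. In a dynamic stream, an update inserts or deletes an edge together with its weight. A sum query is linear in the updates. A collect query is answered by applying exact sparse recovery to the updates that satisfy its predicate. This recovers a vector with at most $s$ non-zero entries in $s\cdot\poly(\log n)$ space, with high probability~\cite{cf}. So a round is again one pass.

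\medskip
Since $T=O(\eps^{-1}\log q)$, Lemmas~\ref{lem:round} and~\ref{lem:rounds} give our main theorem.

\begin{theorem}\label{thm:matching}
Let $G$ be an $n$-vertex graph with weights in $[1,\poly(n)]$. Let $0<\eps<1$ and $2\le q\le\log_2n$. With high probability, a $(1-\eps)$-approximate maximum weight matching can be computed in $O(\eps^{-1}\log q)$ MPC rounds with $S=n^{1+1/q}\poly(\eps^{-1}\log n)$ memory per machine and $O(|E|+S)$ memory in total. It can also be computed in $O(\eps^{-1}\log q)$ passes over a dynamic stream in space $S$. In particular, $O(\eps^{-1}\log\log n)$ rounds or passes suffice with $S=n\cdot\poly(\eps^{-1}\log n)$.
\end{theorem}

\section{Extending the algorithm to OT}\label{sec:ot}
We scale and round the masses, as in~\cite{lmr,lrz22}. The two distributions take $O(n)$ words and are kept in the state. Let $N=\lceil n/\eps\rceil$. Make $\lfloor N\mu_a\rfloor$ copies of each $a\in A$ and $\lfloor N\nu_b\rfloor$ copies of each $b\in B$. Join each copy of $a$ to each copy of $b$ by an edge of weight $2-c(a,b)\in[1,2]$. This graph has at most $2N$ vertices. Its edges are generated from the entries of the cost matrix when needed, so it is never stored.

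\begin{lemma}\label{lem:ot}
A $(1-\eps)$-approximate maximum weight matching of this graph yields a $6\eps$-approximate transport plan with $O(n/\eps)$ non-zero entries, without further access to the costs.
\end{lemma}
\begin{proof}
Let $\sigma^*$ be an optimal plan, and let $c^*$ be its cost. Removing at most $2n$ units of mass from $N\sigma^*$ makes it respect the rounded masses. Spreading the remainder evenly over the copies gives a fractional matching. The graph is bipartite, so $\opt\ge N(2-c^*)-4n$. Also, $\opt\le2N$. The given matching $M$ therefore has weight at least $N(2-c^*-6\eps)$.

Send mass $1/N$ along each edge of $M$. This exceeds no supply or demand. Complete the plan greedily: take any point with unused supply and any point with unmet demand, and send as much as possible between them. This adds at most $2n$ entries, each of positive weight. The resulting plan $\sigma$ has total mass $1$ and satisfies
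\[
\sum_{a,b}\sigma(a,b)\big(2-c(a,b)\big)\ge2-c^*-6\eps.
\]
Its cost is thus at most $c^*+6\eps$.
\end{proof}

If $\eps<1/n$, the cost matrix fits in memory. Otherwise, $\log N=O(\log n)$, and we apply Theorem~\ref{thm:matching}. Replacing $\eps$ by $\eps/6$ gives the following.

\begin{theorem}\label{thm:ot}
With high probability, an $\eps$-approximate transport plan can be computed in $O(\eps^{-1}\log\log n)$ MPC rounds, or as many passes over the cost matrix, with $n\cdot\poly(\eps^{-1}\log n)$ memory per machine. For $2\le q\le\log_2n$, a further factor $n^{1/q}$ of memory reduces the number of rounds or passes to $O(\eps^{-1}\log q)$.
\end{theorem}

\begin{thebibliography}{99}\small
\bibitem{azm} S.~Agrawal, M.~Zadimoghaddam, and V.~Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. ICML 2018.
\bibitem{ag} K.~J. Ahn and S.~Guha. Access to data and number of iterations: Dual primal algorithms for maximum matching under resource constraints. \emph{ACM Trans. Parallel Comput.}, 4(4), 2018.
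\bibitem{assadi} S.~Assadi. A simple $(1-\eps)$-approximation semi-streaming algorithm for maximum (weighted) matching. \emph{TheoretiCS}, 4, 2025.
\bibitem{abkns} S.~Assadi, S.~Behnezhad, C.~Konrad, K.~K. Naidu, and J.~Sundaresan. Settling the pass complexity of approximate matchings in dynamic graph streams. SODA 2025.
\bibitem{alt} S.~Assadi, S.~C. Liu, and R.~E. Tarjan. An auction algorithm for bipartite matching in streaming and massively parallel computation models. SOSA 2021.
\bibitem{bhh} S.~Behnezhad, M.~Hajiaghayi, and D.~G. Harris. Exponentially faster massively parallel maximal matching. FOCS 2019.
\bibitem{br} M.~Bellare and J.~Rompel. Randomness-efficient oblivious sampling. FOCS 1994.
\bibitem{cp} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40, 2011.
\bibitem{chen} J.~Chen. Faster semi-streaming and dynamic approximate maximum weight matchings in general graphs: A unified framework. arXiv:2611.02105, 2026.
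\bibitem{cf} G.~Cormode and D.~Firmani. A unifying framework for $\ell_0$-sampling algorithms. \emph{Distributed and Parallel Databases}, 32, 2014.
\bibitem{cs} M.~Crouch and D.~M. Stubbs. Improved streaming algorithms for weighted matching, via unweighted matching. APPROX 2014.
\bibitem{cuturi} M.~Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. NIPS 2013.
\bibitem{czumaj} A.~Czumaj, J.~\L\k{a}cki, A.~M\k{a}dry, S.~Mitrovi\'c, K.~Onak, and P.~Sankowski. Round compression for parallel matching algorithms. STOC 2018.
\bibitem{edmonds} J.~Edmonds. Maximum matching and a polyhedron with $0,1$-vertices. \emph{J. Res. Nat. Bur. Standards}, 69B, 1965.
\bibitem{ghaffari} M.~Ghaffari, T.~Gouleakis, C.~Konrad, S.~Mitrovi\'c, and R.~Rubinfeld. Improved massively parallel computation algorithms for MIS, matching, and vertex cover. PODC 2018.
\bibitem{ggr} O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 45(4), 1998.
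\bibitem{gsz} M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC 2011.
\bibitem{jaggi} M.~Jaggi. Revisiting Frank--Wolfe: Projection-free sparse convex optimization. ICML 2013.
\bibitem{jst} A.~Jambulapati, A.~Sidford, and K.~Tian. A direct $\tilde O(1/\eps)$ iteration parallel algorithm for optimal transport. NeurIPS 2019.
\bibitem{knww} C.~Konrad, K.~K. Naidu, A.~Walton, and Y.~Wang. On the Assadi--Liu--Tarjan auction algorithm for bipartite matching: Simplification, alternative analysis, and hard instance. ESA 2026. arXiv:2607.07439.
\bibitem{lmr} N.~Lahn, D.~Mulchandani, and S.~Raghvendra. A graph theoretic additive approximation of optimal transport. NeurIPS 2019.
\bibitem{lrz22} N.~Lahn, S.~Raghvendra, and K.~Zhang. A push-relabel based additive approximation for optimal transport. arXiv:2203.03732, 2022.
\bibitem{lrz23} N.~Lahn, S.~Raghvendra, and K.~Zhang. A combinatorial algorithm for approximating the optimal transport in the parallel and MPC settings. NeurIPS 2023.
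\bibitem{lnns} Y.~P. Liu, K.~Naidu, H.-A. Nguyen, and J.~Sundaresan. An unconditional space-approximation lower bound for semi-streaming matching. arXiv:2610.36577, 2026.
\bibitem{rs} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. NIPS 2013.
\bibitem{terao} T.~Terao. Improved pass complexity for semi-streaming matching in general graphs via budgeted price approach. arXiv:2610.22718, 2026.
\bibitem{wajc} D.~Wajc. Rounding dynamic matchings against an adaptive adversary. STOC 2020.
\end{thebibliography}
\end{document}
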